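\documentclass{article}
\usepackage{amssymb,amsmath}
\newcommand{\heading}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}
\newcommand{\finish}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{The Sample Size Needed to Count the Components of a Mixture of Multilayer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized likelihood estimates consistently the number of components in a mixture of multilayer perceptrons. We determine how many observations are needed in the worst case, up to a constant factor in the exponent. The model has one lag, Gaussian noise and at most $P$ experts, where $P\geq3$ is fixed. The mixing probabilities are bounded below. Each expert has $k\geq2$ hyperbolic tangent units, input weights bounded by $B\geq2$, free hidden biases and output weights in a fixed $\ell^1$ ball. Any two experts differ by at least $\delta\leq1/e$ somewhere on $[-1,1]$. With $L=\ln(1/\delta)$, the minimax sample size is
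\[
\exp\Big(\Theta\big(L+k\ln(1+Le^{B}/k)\big)\Big).
\]
For fixed $\delta$, it is exponential in $kB$ when $k\leq e^{B/2}$ and doubly exponential in $B$ when $k\geq e^B$. The lower bound comes from an explicit mixture of three equally frequent experts, and also holds for compact parameter sets containing the examples. The upper bound is attained by penalized likelihood, and by BIC when $k\leq\exp(e^B)$.
\end{abstract}

\section{Introduction}

A time series which moves between regimes is often fitted by a mixture of local models, or experts, and one must then decide how many experts to use. For multilayer perceptrons with bounded weights, Olteanu and Rynkiewicz (2008) obtained the consistency of penalized likelihood under regularity conditions, extending Keribin (2000) and Gassiat (2002). They suggest $10^6$ as a practical bound for the weights. From simulations with linear experts, they relate the accuracy of the method to the sample size and to the proximity and frequency of the components. One may therefore hope for a quantitative version of their result, saying that frequent and well separated experts can be counted from a sample of moderate size.

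In this paper, we find the best possible statement of this kind, up to constants in the exponent. Consider one-lag Gaussian mixtures of at most $P$ experts, with $P\geq3$ fixed and mixing probabilities bounded below. The experts have $k\geq2$ hidden units, input weights bounded by $B\geq2$ and output weights in a fixed $\ell^1$ ball, and they are pairwise $\delta$-separated on $[-1,1]$, with $\delta\leq1/e$. If the range of the hidden biases is large enough, the minimax sample size $N$ satisfies
\[
c\,e^{\Psi/16}\leq N\leq e^{C\Psi},\qquad \Psi=L+k\ln\Big(1+\frac{Le^B}{k}\Big),\quad L=\ln\frac1\delta .
\]
For instance, with five hidden units and weights bounded by $10$, telling three experts from two may require more than $10^{29}$ observations. The reason is that each pair of experts may be far apart at some inputs, while at every input two of the three nearly coincide. If one input in $[-1,1]$ separates all the pairs, we show that $(B/\delta)^C$ observations suffice, whatever the width.

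Later consistency results, such as Gassiat and van Handel (2013), Nguyen and Nguyen (2025) and Mendes (2026), keep the true model fixed. So do the rates of Do, Do and Nguyen (2025) for mixtures of regressions. The closest work is that of Gassiat and Naulet (2026), who solve the minimax problem for separated Gaussian location mixtures, that is, for constant experts. For fixed $P$ and dimension, their sample size has order $\delta^{-(4P-4)}$. They also track the dependence on $P$, which we do not. For perceptron experts, we know of no earlier lower bound in terms of the architecture, and of no uniform guarantee.

Several of our ideas have precedents. Merging curves are a known obstacle to identifying nonparametric mixtures of regressions. They are usually excluded by assuming transversality (Huang, Li and Wang, 2013) or a point of separation (Aragam and Yang, 2023). Functions with almost disjoint supports cause the instability of phase retrieval (Cahill, Casazza and Daubechies, 2016), and Grohs and Tr\"odler (2026) use sharply localized tanh networks to prove lower bounds for learning with finite precision. The study of a network through its poles goes back to Fefferman (1994). The exponential loss of accuracy of analytic continuation along a strip is classical (see Trefethen, 2020).

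Section 2 gives a finite-sample bound for the likelihood in a general mixture of bounded autoregressions. Section 3 states and proves the main result on perceptrons. Section 4 evaluates the lower bound for some small networks, and the conclusion lists what remains open.

\section{A finite-sample bound for the likelihood in a mixture of nonlinear autoregressive models}

\heading{The model - definition and notation}

We fix an integer $P\geq3$ and real numbers $0<\eta\leq1/P$, $A\geq3$ and $0<\sigma_-\leq\sigma_+$. The letters $c$ and $C$ denote positive constants which depend only on these five numbers and may change from line to line.

Let $\mathcal F$ be a family of continuous functions on $\R$, and let $f_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. For $p\leq P$, let $\mathcal G_p$ be the set of transition densities
\[
g(x,y)=\sum_{i=1}^p\pi_if_{\sigma_i}\big(y-F_i(x)\big),
\]
where $\pi_i\geq\eta$, $\sum_i\pi_i=1$, $\sigma_i\in[\sigma_-,\sigma_+]$ and $F_i\in\mathcal F$. We observe $Y_0,\dots,Y_n$ from the stationary Markov chain with transition density $g^0\in\mathcal G_{p_0}$. Equivalently,
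\[
Y_t=F^0_{X_t}(Y_{t-1})+\sigma^0_{X_t}\varepsilon_t ,
\]
where the regimes $X_t$ are iid with law $\pi^0$ and independent of the iid standard Gaussian noise $\varepsilon_t$. Throughout, we assume

\begin{center}\textbf{(A1)}\quad $|F|\leq A$ for every $F\in\mathcal F$.\end{center}

Then $g^0(x,y)\geq c$ for all $x$ and all $|y|\leq1$. Hence the stationary law exists and is unique, its density is at least $c$ on $[-1,1]$, and the chain is geometrically $\phi$-mixing, uniformly in $g^0$. Let $\mu$ be the law of $Z_t=(Y_{t-1},Y_t)$ and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The covariance inequality for $\phi$-mixing sequences (Doukhan, 1994) gives
\begin{equation}\label{var}
\mathrm{Var}\sum_{t=1}^n\psi(Z_t)\leq Cn\|\psi\|^2,\qquad\psi\in L^2(\mu).
\end{equation}

\heading{The penalized likelihood and its fluctuations}

Put $l_n(g)=\sum_{t=1}^n\ln g(Z_t)$. The estimate $\hat p$ is any maximizer over $p\in\{1,\dots,P\}$ of
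\[
\sup_{g\in\mathcal G_p}l_n(g)-a_n(p),
\]
where the penalty $a_n$ is nonnegative and increasing in $p$. We write
\[
K(g)=\int\ln\frac{g^0}{g}\,d\mu,\qquad K_0=\inf\{K(g):g\in\mathcal G_p,\ p<p_0\},
\]
with $K_0=\infty$ if $p_0=1$. We need a bound which is uniform in $g^0$, so we use polynomial approximation in place of an expansion around the true parameter.

\medskip
\noindent\textbf{\emph{Theorem 1}}: \emph{Let $n\geq C$. Assume (A1) and the following hypothesis, for some integers $d,D\geq1$:}

\smallskip
\textbf{(A2)} \emph{there is a polynomial $Q(\vartheta,x)$ on $\R^d\times\R$, of degree at most $D$, such that every $F\in\mathcal F$ is within $n^{-3}$ of some $Q(\vartheta,\cdot)$, uniformly on $[-\ln n,\ln n]$.}

\smallskip
\noindent\emph{Then, with probability at least $1-C/\ln n$, every $g\in\mathcal G_1\cup\dots\cup\mathcal G_P$ satisfies}
\begin{equation}\label{thm1}
l_n(g)-l_n(g^0)\leq\min\Big\{(D\ln n)^C-\frac n2K(g),\ \ Cd\ln(D\ln n)\Big\}.
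\end{equation}

\heading{Proof of Theorem 1}

We use two classical facts.

\begin{itemize}
\item[(F1)] Consider a box in $\R^s$ with sides at most $W$, and a function which is holomorphic and bounded by $H$ when each coordinate is within complex distance $\rho\leq W$ of its interval. On the box, it is within $C_sH(W/\rho)^s2^{-r\rho/W}$ of a polynomial of degree at most $r$ in each variable. This follows from Bernstein's bound on Chebyshev coefficients.
\item[(F2)] A family of $s$ real polynomials of degree at most $r$ in $q\geq2$ variables has at most $(50rs)^q$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Matou\v sek, 2002, Theorem 6.2.1).
\end{itemize}

\emph{Reduction to polynomials.} Let $\tau=\ln n$, $\mathcal Q=[-\tau,\tau]^2$ and $\lambda_g=\ln(g/g^0)$. We have $|\lambda_g(x,y)|\leq C(1+y^2)$ and $\mu(\mathcal Q^c)\leq Ce^{-c\tau^2}$. Hence $\int_{\mathcal Q^c}|\lambda_g|\,d\mu\leq n^{-2}$, and all the $Z_t$ lie in $\mathcal Q$ with probability at least $1-1/n$.

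Consider $\Gamma=\ln\sum_{i\leq p}\pi_if_{\sigma_i}(y-\nu_i)$ on the box
\[
\pi_i\in[\eta,1],\quad\sigma_i\in[\sigma_-,2\sigma_+],\quad|\nu_i|\leq A+1,\quad|y|\leq\tau .
\]
A complex perturbation of size $c/\tau^2$ changes the logarithm of each summand by at most $1$. The sum then keeps a positive real part and a comparable modulus, so $\Gamma$ is holomorphic and bounded by $C\tau^2$ on this neighborhood. By (F1), $\Gamma$ is within $\tau^Ce^{-c\tau^2}\leq n^{-3}$ of a polynomial of degree at most $C\tau^5$.

Now substitute $\nu_i=Q(\vartheta_i,x)$ in this polynomial. The result is a polynomial $W_p(\theta;x,y)$ of degree at most $D'=\lceil CD\tau^5\rceil$, where $\theta\in\R^{p(d+2)}$. Since $\Gamma$ is $C\tau$-Lipschitz in $\nu$, each $g\in\mathcal G_p$ has a parameter $\theta_g$ with $|\ln g-W_p(\theta_g;\cdot)|\leq n^{-2}$ on $\mathcal Q$. Set
\[
w_g=\big(W_p(\theta_g;\cdot)-W_{p_0}(\theta_{g^0};\cdot)\big)\mathbf 1_{\mathcal Q}.
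\]
Then $|w_g-\lambda_g|\leq2n^{-2}$ on $\mathcal Q$.

Let $e_1,\dots,e_J$ be an orthonormal basis, in $L^2(\mu)$, of the polynomials of degree at most $D'$ multiplied by $\mathbf 1_{\mathcal Q}$. Note that $D'\leq J\leq(D'+1)^2$. We identify $w_g$ with its coordinates in this basis, and put $\xi_j=\sum_t\big(e_j(Z_t)-\int e_j\,d\mu\big)$. By \eqref{var} and Markov's inequality, the event
\[
\Omega=\big\{|\xi|^2\leq nJ\tau\ \text{ and }\ Z_1,\dots,Z_n\in\mathcal Q\big\}
\]
has probability at least $1-C/\tau$. On $\Omega$, for all $g$,
\begin{equation}\label{lin}
\big|\,l_n(g)-l_n(g^0)+nK(g)-\langle w_g,\xi\rangle\big|\leq1 .
\end{equation}

\emph{First bound.} Since $\int e^{\lambda_g}d\mu=1$, we have $K(g)=\int(e^{\lambda_g}-1-\lambda_g)\,d\mu$. The inequality $e^\lambda-1-\lambda\geq\lambda^2/(2+|\lambda|)$ then gives
\begin{equation}\label{norm}
n\|w_g\|^2\leq C\tau^2\big(nK(g)+1\big).
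\end{equation}
On $\Omega$, it follows that $|\langle w_g,\xi\rangle|\leq\frac12(nK(g)+1)+CJ\tau^3$. By \eqref{lin},
\[
l_n(g)-l_n(g^0)\leq M-\frac n2K(g),\qquad M=\lceil CJ\tau^3\rceil .
\]
As $M\leq(D\ln n)^C$, this is the first bound.

\emph{Second bound.} We need only consider those $g$ with $nK(g)\leq2M$. By \eqref{norm}, they satisfy $\|w_g\|\leq M/\sqrt n$. For each $p$, we divide these densities into classes according to the signs of
\[
\langle w_g,e_j\rangle-\frac{a}{M\sqrt n},\qquad j\leq J,\quad a\in\mathbb Z,\quad|a|\leq M^2 .
\]
These are at most $3M^3$ polynomials in $\theta_g$, of degree at most $M$. By (F2), there are at most $M^{Cd}$ classes in all.

If $g$ and $g'$ are in the same class, then $\|w_g-w_{g'}\|\leq\sqrt J/(M\sqrt n)$, so that $|\langle w_g-w_{g'},\xi\rangle|\leq1$ on $\Omega$. In each class, choose a nonrandom $g'$ which minimizes $K$ to within $1/n$. By \eqref{lin}, $l_n(g)\leq l_n(g')+4$ on $\Omega$, for every $g$ in that class.

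Finally, $\mathbb E\exp(l_n(g')-l_n(g^0))=1$. So, with probability at least $1-1/\tau$, all the chosen $g'$ satisfy $l_n(g')-l_n(g^0)\leq\ln(\tau M^{Cd})$. This gives the second bound.\finish

\heading{Distance to the smaller models}

The next result bounds $K_0$ from below in terms of
\[
\Delta(x)=\prod_{i<j\leq p_0}\Big(\big(F^0_i(x)-F^0_j(x)\big)^2+(\sigma_i^0-\sigma_j^0)^2\Big).
\]

\noindent\textbf{\emph{Proposition 1}}: \emph{Under (A1), $K_0\geq c\int_{-1}^1\Delta(x)^\kappa\,dx$, where $\kappa>0$ depends only on the five fixed numbers.}

\heading{Proof of Proposition 1}

We use \L ojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4). If $u$ and $v$ are real analytic near a compact polytope, and every zero of $u$ in the polytope is a zero of $v$, then $|u|\geq c'|v|^\kappa$ on the polytope for some $c',\kappa>0$.

Fix $p<p_0$. Consider all pairs of Gaussian mixtures on $\R$ with $p_0$ and $p$ components, weights at least $\eta$, means in $[-A,A]$ and standard deviations in $[\sigma_-,\sigma_+]$. Their parameters form a compact polytope, on which the squared $L^2(dy)$ distance between the two densities is analytic. If this distance vanishes, the mixing measures are equal (Teicher, 1963), so two of the $p_0$ components coincide. Therefore
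\[
\int\big(g^0(x,y)-g(x,y)\big)^2dy\geq c\,\Delta(x)^\kappa,\qquad g\in\mathcal G_p,\ x\in\R .
\]
Since $\Delta\leq C$, one exponent $\kappa$ serves for all $p<p_0\leq P$. The densities are bounded by $C$, so the left side is at most $C\int(\sqrt{g^0}-\sqrt g)^2dy\leq C\int g^0\ln(g^0/g)\,dy$. We conclude by integrating against the stationary density, which is at least $c$ on $[-1,1]$.\finish

\section{The sample size for mixtures of multilayer perceptrons}

From now on, $\mathcal F$ is the set of perceptrons
\[
F(x)=\alpha_0+\sum_{j=1}^k\alpha_j\tanh(\beta_jx+b_j),\qquad\sum_{j=0}^k|\alpha_j|\leq A,\quad|\beta_j|\leq B,\quad|b_j|\leq B',
\]
where $B'=\infty$ is allowed. Hypothesis (A1) holds, so the chain mixes at a rate which does not depend on $k$ or $B$.

We call the true mixture \emph{$\delta$-separated} if, for all $i\neq j$,
\begin{equation}\label{sep}
\max_{|x|\leq1}|F_i^0(x)-F_j^0(x)|\geq\delta\qquad\text{or}\qquad|\sigma_i^0-\sigma_j^0|\geq\delta .
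\end{equation}
In that case $\Delta$ is a nonzero analytic function, so $K_0>0$ and $p_0$ is the smallest number of components which represents $g^0$. Let $N$ be the least $n\geq1$ for which some estimate based on $Y_0,\dots,Y_n$ equals $p_0$ with probability at least $3/4$, under every $\delta$-separated mixture with $p_0\leq P$.

\medskip
\noindent\textbf{\emph{Theorem 2}}: \emph{Let $k\geq2$, $B\geq2$ and $0<\delta\leq1/e$. Put}
\[
L=\ln(1/\delta),\qquad\Psi=L+k\ln\big(1+Le^B/k\big).
\]
\begin{itemize}
\item[(i)] \emph{If $B'\geq B+\ln(L/3)$, then $N\geq\min(\sigma_+,\sigma_+^2)\,e^{\Psi/16}$.}
\item[(ii)] \emph{For every $B'$, $N\leq e^{C\Psi}$. More precisely, under every $\delta$-separated mixture, $\mathbb P(\hat p\neq p_0)\leq C/\ln n$ in each of the following cases:}
\[
\begin{array}{lll}
(a)&a_n(p)=p\sqrt n,&\ln n\geq C\Psi;\\[2pt]
(b)&a_n(p)=\frac12\big((3k+3)p-1\big)\ln n,\quad&\ln n\geq C(\Psi+\ln k);\\[2pt]
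(c)&a_n(p)=\frac12p\ln n,&\ln n\geq C(\Psi+k\ln k).
\end{array}
\]
\item[(iii)] \emph{If one point $x\in[-1,1]$ serves for all the pairs in \eqref{sep}, the conclusion of case (a) holds as soon as $n\geq(B/\delta)^C$.}
\end{itemize}

Penalty (b) is BIC with the full parameter count. It attains the optimal exponent when $k\leq\exp(e^B)$, because then $\ln k\leq2\Psi$. Penalty (c) is the version of BIC proposed by Olteanu and Rynkiewicz (2008). It attains the optimal exponent when $k\leq e^{B/2}$, because then $k\ln k\leq\Psi$. No linear independence of score functions is assumed.

For $\delta\geq e^{-3}$, part (i) allows $B'=B$. A lower bound remains valid in a larger class, so it also applies when all the weights are simply bounded by some $B\geq3$. All the examples used for (i) have a common known variance. Part (iii) covers every separated mixture with $p_0\leq2$, so three experts are the fewest that can be hard to detect.

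\heading{Three experts which look like two}

Let $\omega=Le^B/6$, which exceeds $1$, and let $m=\min(\lfloor k/2\rfloor,\lceil\omega\rceil)$. Put $s_0=1/4$ and $s_j=j^2$ for $j\geq1$. We define
\begin{equation}\label{U}
U(x)=\prod_{j=0}^{m-1}\frac{s_j}{s_j+\omega^2e^{-2Bx}},\qquad V(x)=U(-x).
\end{equation}
With $f=f_\sigma$ and $\sigma=\sigma_+$, the two mixtures are
\begin{align*}
g_3(x,y)&=\tfrac13f(y)+\tfrac13f\big(y-U(x)\big)+\tfrac13f\big(y+V(x)\big),\\
g_2(x,y)&=\tfrac23f(y)+\tfrac13f\big(y-U(x)+V(x)\big).
\end{align*}

\noindent\textbf{\emph{Proposition 2}}: \emph{Under the assumptions of Theorem 2 (i), $g_3\in\mathcal G_3$ and $g_2\in\mathcal G_2$, and both are $\delta$-separated. The total variation distance between the corresponding laws of $(Y_0,\dots,Y_n)$ is at most $(n+2)U(0)^2/(6\sigma^2)$. Moreover, $U(0)\leq e^{-(\Psi-L)/30}$.}

\heading{Proof of Proposition 2}

\emph{The experts belong to $\mathcal F$.} By partial fractions,
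\[
\prod_{j=0}^{m-1}\frac{s_j}{s_j+w}=\sum_{j=0}^{m-1}\gamma_j\frac{s_j}{s_j+w},\qquad\gamma_j=\prod_{i\neq j}\frac{s_i}{s_i-s_j},
\]
and $w=0$ shows that $\sum_j\gamma_j=1$. Wallis' product gives $0<\gamma_0\leq\pi/2$. For $j\geq1$,
\[
|\gamma_j|=\frac1{4j^2-1}\cdot\frac{2\,((m-1)!)^2}{(m-1-j)!\,(m-1+j)!}\leq\frac2{4j^2-1}.
\]
Thus $\sum_j|\gamma_j|\leq1+\pi/2<3$, whatever the value of $m$. Using $1/(1+e^{-2u})=(1+\tanh u)/2$, we obtain
\[
U(x)=\frac12+\frac12\sum_{j=0}^{m-1}\gamma_j\tanh(Bx+b_j),\qquad b_j=\ln\frac{\sqrt{s_j}}{\omega}.
\]
Since $1/2\leq\sqrt{s_j}<\omega$, we have $|b_j|\leq\ln(2\omega)=B+\ln(L/3)$. The constant terms cancel in $U-V$, which has $2m\leq k$ units. Hence $0$, $U$, $-V$ and $U-V$ all belong to $\mathcal F$.

\emph{Separation.} Let $a=L/6\geq1/6$. Euler's product for $\sinh$ gives
\[
\frac1{U(1)}\leq(1+4a^2)\frac{\sinh\pi a}{\pi a}\leq e^{(2+\pi)a},
\]
so $U(1)\geq\delta e^{(4-\pi)a}\geq1.1\,\delta$. All the factors in \eqref{U} are increasing in $x$, and the factor $j=0$ alone gives
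\[
\frac{V(1)}{U(1)}\leq\frac{1+4a^2}{1+4a^2e^{4B}}\leq10e^{-8}.
\]
Therefore $U(1)$, $V(-1)$, $(U+V)(1)$ and $(U-V)(1)$ are all at least $\delta$. This is \eqref{sep} for both mixtures.

\emph{Distance between the two chains.} The difference of the densities is a mixed second difference:
\[
3(g_3-g_2)(x,y)=\int_0^{U(x)}\!\!\int_0^{V(x)}f''(y-s+t)\,dt\,ds .
\]
We have $\int|f''|\leq\sigma^{-2}$. Each factor of $U$ is log-concave, so $U(x)V(x)\leq U(0)^2$. Hence, at every $x$, the two transition laws are within $\epsilon=U(0)^2/(6\sigma^2)$ in total variation.

The kernel $g_2$ contracts total variation by a factor of at most $1/3$. The distance $z$ between the two stationary laws therefore satisfies $z\leq\epsilon+z/3$, so $z\leq2\epsilon$. Coupling the initial values and then the $n$ transitions gives the bound $(n+2)\epsilon$.

\emph{Size of $U(0)$.} Let $t=\omega/m$, so that $t\geq1/2$. Since $s_j\leq m^2$, we have $\ln(1/U(0))\geq m\ln(1+t^2)$. Recall that $\Psi-L=k\ln(1+6\omega/k)$.

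If $m=\lfloor k/2\rfloor$, then $2m\leq k\leq3m$, and
\[
\Psi-L\leq3m\ln(1+3t)\leq3m\ln(1+6t^2)\leq18m\ln(1+t^2).
\]
If $m=\lceil\omega\rceil$, then $\Psi-L\leq6\omega\leq6m\leq30m\ln(1+t^2)$, because $\ln(5/4)>1/5$.\finish

\heading{How small a perceptron can be}

For the upper bound, we must find inputs at which no difference $F_i^0-F_j^0$ is too small. The next result shows that, up to a constant in the exponent, no perceptron falls off faster than $U$. Its interval does not depend on the perceptron, so it can be used for all the pairs at once.

\medskip
\noindent\textbf{\emph{Proposition 3}}: \emph{Let $k\geq1$, $B\geq1$ and $\ell\geq1$. There is $r\in[1/B,1]$, depending only on $(k,B,\ell)$, with the following property. Let $F$ be a perceptron with $k$ units, $|\beta_j|\leq B$, $\sum_{j=0}^k|\alpha_j|\leq1$ and arbitrary hidden biases. If $\max_{[-1,1]}|F|\geq e^{-\ell}$, then}
\[
\frac1{2r}\int_{-r}^r\ln\frac1{|F(x)|}\,dx\leq C\Big(\ell+k\ln\big(1+\ell e^B/k\big)\Big),
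\]
\emph{where $C$ is an absolute constant.}

\heading{Proof of Proposition 3}

All constants in this proof are absolute. Let $S=\{z\in\mathbb C:|\mathrm{Im}\,z|<\pi/2\}$.

\emph{A Harnack inequality.} We claim that every nonnegative superharmonic function $v$ on $S$ satisfies
\begin{equation}\label{harnack}
\int_{x_1-1}^{x_1+1}v(x)\,dx\leq Ce^{|x_1-x_0|}\,v(x_0),\qquad x_0,x_1\in\R .
\end{equation}
By the Riesz decomposition (Ransford, 1995, Section 4.5), $v$ is the sum of a nonnegative harmonic function and the Green potential of a positive measure. So it suffices to treat harmonic functions and Green functions.

The map $z\mapsto e^z$ sends $S$ onto the right half-plane. For harmonic $v$, Harnack's inequality there gives $v(x)\leq e^{|x-x_0|}v(x_0)$. The same map shows that the Green function with pole $a+it$ is, on the real line,
\[
G(x)=\artanh\big(\cos t\,\sech(x-a)\big).
\]
By the convexity of $\artanh$ on $[0,1)$,
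\[
\cos t\,\sech(x-a)\leq G(x)\leq\cos t\,\artanh\big(\sech(x-a)\big).
\]
The function $\artanh(\sech x)$ has a logarithmic singularity at $0$ and is $O(e^{-|x|})$ at infinity. Hence
\[
\int_{x_1-1}^{x_1+1}G\leq C\cos t\,\sech(x_1-a)\leq Ce^{|x_1-x_0|}G(x_0),
\]
and \eqref{harnack} follows.

We now rescale. Write
\[
h(z)=F(z/B)=\alpha_0+\sum_j\alpha_j\tanh(\beta_jz+b_j),
\]
where we may take the new slopes $\beta_j$ in $[0,1]$ because $\tanh$ is odd. Let $u=\ln(1/|h|)$. Then $u\geq0$ on $\R$, and $u(x_0)\leq\ell$ for some $x_0\in[-B,B]$.

\emph{A bound which does not depend on $k$.} The function $h$ is holomorphic on $S$, but may have poles on its boundary. Let $\alpha_j^\pm$ be the positive and negative parts of $\alpha_j$, and put
\[
\Phi_\pm(z)=2+\sum_{j=1}^k\alpha_j^\pm\tanh(\beta_jz+b_j).
\]
These functions take values in $[1,3]$ on $\R$. Elsewhere in $S$, every nonconstant term has an imaginary part of the same strict sign as $\mathrm{Im}\,z$. So $\Phi_\pm$ omits $(-\infty,0]$, and its principal fourth root satisfies $|\Phi_\pm|^{1/4}\leq\sqrt2\,\mathrm{Re}\,\Phi_\pm^{1/4}$.

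Since $h=\alpha_0+\Phi_+-\Phi_-$ and $\ln(1+s)\leq4s^{1/4}$, we get
\[
\ln|h|\leq\ln(1+|\Phi_+|)+\ln(1+|\Phi_-|)\leq q:=4\sqrt2\,\mathrm{Re}\big(\Phi_+^{1/4}+\Phi_-^{1/4}\big).
\]
The function $q$ is harmonic on $S$, and $0\leq q\leq15$ on $\R$. Applying \eqref{harnack} to $v=q-\ln|h|$ yields
\begin{equation}\label{free}
\int_{x_1-1}^{x_1+1}u\leq C\ell\,e^{|x_1-x_0|},\qquad x_1\in\R .
\end{equation}

\emph{A bound which uses $k$.} The function
\[
H(z)=h(z)\prod_{j=1}^k\frac{\cosh(\beta_jz+b_j)}{\cosh b_j}
\]
is entire. For real $b$, both $|\cosh(w+b)|$ and $|\sinh(w+b)|$ are at most $e^{|\mathrm{Re}\,w|}\cosh b$. Hence $|H(z)|\leq e^{k|\mathrm{Re}\,z|}$. For real $x$, the product lies between $e^{-k|x|}$ and $e^{k|x|}$.

Let $R\geq1$. Since $\mathrm{Re}(z^2+3)\geq|\mathrm{Re}\,z|$ on $S$, the function
\[
v(z)=kR\,\mathrm{Re}(z^2+3)-\ln|H(Rz)|
\]
is nonnegative and superharmonic on $S$. For $x\in[-1,1]$, it satisfies $u(Rx)\leq v(x)\leq u(Rx)+5kR$. By \eqref{harnack},
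\begin{equation}\label{count}
\frac1R\int_{-R}^Ru\leq C\Big(\min_{[-R,R]}u+kR\Big).
\end{equation}

\emph{Choice of the interval.} Let $T=\ell e^B/k$. If $T\leq e$, take $R=1$. Then \eqref{free} with $x_1=0$ gives $\int_{-1}^1u\leq CkT\leq Ck\ln(1+T)$.

If $T>e$, take $R=\min(B,\ln T)\geq1$. Let $x_1$ be the point of $[-R+1,R-1]$ nearest to $x_0$, so that $|x_1-x_0|\leq B-R+1$. By \eqref{free},
\[
\min_{[-R,R]}u\leq C\ell e^{B-R}=C\max(\ell,k).
\]
Then \eqref{count} gives $R^{-1}\int_{-R}^Ru\leq C(\ell+k\ln T)$. In both cases, $r=R/B$ has the required property.\finish

\heading{Proof of Theorem 2}

\textbf{Part (i)}: If an estimate is right with probability at least $3/4$ under both $g_2$ and $g_3$, the total variation distance between the two laws is at least $1/2$. By Proposition 2,
\begin{equation}\label{explicit}
N+2\geq3\sigma^2\,U(0)^{-2},
\end{equation}
and so $N\geq\sigma^2e^{(\Psi-L)/15}$.

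Next, compare the iid models with densities $f(y)$ and $\frac12f(y)+\frac12f(y-\delta)$. Both are $\delta$-separated, and they are within $\delta/(4\sigma)$ in total variation. Hence $(N+1)\delta/(4\sigma)\geq1/2$, and $N\geq\sigma e^L$. The geometric mean of the two bounds, with weights $15/16$ and $1/16$, gives (i).

\smallskip
\textbf{Hypothesis (A2)}: Let $\tau=\ln n$ and $|x|\leq\tau$. Truncating a bias to $[-(B+3)\tau,(B+3)\tau]$ changes its unit by at most $2n^{-6}$. After truncation, the argument of the unit is at most $(2B+3)\tau$ in absolute value. Since $|\tanh z|\leq1$ for $|\mathrm{Im}\,z|\leq\pi/4$, (F1) approximates $\tanh$ on this range by a polynomial of degree $\lceil B^2\tau^3\rceil$. The error is at most $CB\tau e^{-cB\tau^2}$, which is below $n^{-4}$ for $n\geq C$. So (A2) holds with $d=3k+1$ and $D\leq CB^2\tau^3$.

Let $\Lambda=(B\ln n)^C$. We have $\sup_{\mathcal G_{p_0}}l_n\geq l_n(g^0)$. Thus, on the event of Theorem 1, $\hat p=p_0$ provided that
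\begin{align}
a_n(p+1)-a_n(p)&>\min\{\Lambda,\ Ck\ln(B\ln n)\}\quad\text{for all }p<P,\label{over}\\
nK_0/2&>\Lambda+a_n(P).\label{under}
\end{align}
Indeed, by \eqref{thm1}, condition \eqref{over} excludes $\hat p>p_0$ and condition \eqref{under} excludes $\hat p<p_0$.

\smallskip
\textbf{Part (ii)}: For each pair satisfying the first condition in \eqref{sep}, apply Proposition 3 to $(F_i^0-F_j^0)/(2A)$, with $2k$ units and $\ell=L+\ln(2A)\leq CL$. The bound of that proposition is increasing and homogeneous of degree one in $(k,\ell)$, so here it is at most $C\Psi$. Each remaining pair contributes a factor of at least $\delta^2$ to $\Delta$. As $r$ is the same for all pairs,
\[
\frac1{2r}\int_{-r}^r\ln\Delta(x)\,dx\geq-C\Psi .
\]
Note that $\Psi\geq\ln(1+e^B)\geq B$. Proposition 1 and Jensen's inequality now give
\[
K_0\geq c\,r\,e^{-C\kappa\Psi}\geq e^{-C'\Psi},
\]
where $C'$ depends only on the five fixed numbers.

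Take the constant in (a), (b) and (c) large enough. Then $n$ is large, $B\leq\ln n$, $\Lambda\leq(\ln n)^{2C}<\sqrt n$, $K_0\geq n^{-1/4}$ and $a_n(P)\leq P\sqrt n$. This gives \eqref{under}. Condition \eqref{over} holds in case (a) because $\Lambda<\sqrt n$. It holds in case (b) because $\ln n/\ln\ln n$ is large. In case (c), the assumption $\ln n\geq Ck\ln k$ makes $\ln n/\ln\ln n$ a large multiple of $k$, which again gives \eqref{over}.

The error probability is therefore at most $C/\ln n$. After enlarging the constant in (a), it is at most $1/4$, so $N\leq e^{C\Psi}$.

\smallskip
\textbf{Part (iii)}: The differences $F_i^0-F_j^0$ are $2AB$-Lipschitz. So every factor of $\Delta$ is at least $\delta^2/4$ on a common subinterval of $[-1,1]$ of length $\delta/(4AB)$. Proposition 1 gives $K_0\geq(\delta/B)^C$. If $n$ exceeds a large enough power of $B/\delta$, then $\Lambda<\sqrt n$ and $K_0\geq n^{-1/4}$, and we conclude as in case (a).\finish

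\heading{The role of the transfer function}

The dependence of $\Psi$ on $k$ comes from the poles of $\tanh$. For the error function, which has a similar graph but no poles, the width plays no role.

\medskip
\noindent\textbf{\emph{Proposition 4}}: \emph{Replace $\tanh$ by $\erf$ in the definition of $\mathcal F$. If $k\geq2$, $B'\geq B\geq2$ and $\delta\leq1/e$, then $c\,e^{c(L+B^2)}\leq N\leq e^{C(L+B^2)}$.}

\heading{Proof of Proposition 4}

For the lower bound, take $U(x)=\frac12\big(1+\erf(B(x-1))\big)$ in the definitions of $V$, $g_2$ and $g_3$. This function is log-concave, $U(1)=1/2$ and $V(1)\leq U(0)\leq e^{-B^2}$. So both mixtures are $\delta$-separated, and \eqref{explicit} holds with the same proof. The bound $N\geq\sigma e^L$ is unchanged.

For the upper bound, integration along a vertical segment gives
\[
|\erf(a+it)|\leq1+\tfrac2{\sqrt\pi}|t|e^{t^2}\leq2e^{2t^2}.
\]
Thus $F=(F_i^0-F_j^0)/(2A)$ satisfies $\ln|F|\leq6B^2$ on $S$. For a pair satisfying the first condition in \eqref{sep}, inequality \eqref{harnack} applied to $6B^2-\ln|F|$ gives $\int_{-1}^1\ln(1/|F|)\leq C(L+B^2)$. This replaces Proposition 3. Hypothesis (A2) is checked as before, since $\erf$ is bounded on $|\mathrm{Im}\,z|\leq\pi/4$ and $1-\erf x\leq e^{-x^2}$ for $x\geq0$. The proof of case (a) then applies, with $L+B^2$ in place of $\Psi$.\finish

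\section{Some numerical values}

The lower bound is already large for small networks. We take $\sigma=0.5$, as in the simulations of Olteanu and Rynkiewicz (2008), and $L=1$ in \eqref{U}. For every $k$ and $B$,
\[
U(1)\geq\frac9{10}\cdot\frac{\pi/6}{\sinh(\pi/6)}>0.86 .
\]
Under $g_3$, each of the events $Y_t\geq1$ and $Y_t\leq-1$ has probability at least $\frac23\mathbb P(\varepsilon_t\geq2)>0.015$. So each expert is used one third of the time, and any two of them differ by more than $1.7$ noise standard deviations on at least $1.5\%$ of the inputs.

Table 1 gives the lower bound \eqref{explicit} on the number of observations that any method needs to distinguish $g_3$ from $g_2$ with both error probabilities at most $1/4$. The entries are values of the formula, rounded down, and involve no simulation.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|ccc|}
\hline
 &$B=3$&$B=5$&$B=10$\\
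\hline
$k=2$&$1.5\times10^{3}$&$4.4\times10^{6}$&$2.1\times10^{15}$\\
$k=5$&$2.3\times10^{5}$&$1.6\times10^{12}$&$3.9\times10^{29}$\\
$k=10$&$1.7\times10^{7}$&$2.9\times10^{23}$&$7.1\times10^{66}$\\
\hline
\end{tabular}
\end{center}
\caption{Lower bounds on the sample size, with $k$ hidden units and all weights bounded by $B$}
\end{table}

The example has a simple reading. There is a baseline regime, a second regime which departs from it after high values, and a third which departs from it after low values. The data say almost nothing about whether the last two are one expert or two.

\section{Conclusion and open questions}

For one-lag Gaussian mixtures of pairwise separated tanh perceptrons, under the bounds of Section 3, counting the components takes $\exp(\Theta(\Psi))$ observations in the worst case, and penalized likelihood attains this exponent. The consistency theorem for these mixtures therefore has no uniform version with a sample size polynomial in the width and the weight bound. A polynomial version does hold when one input in $[-1,1]$ separates all the experts.

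We have not found the constant in the exponent, or its dependence on $P$. The upper bound also uses a fixed $\ell^1$ bound on the output weights, which keeps the mixing rate uniform. Without that bound the lower bound remains true, but slow mixing may add a further cost. Matching bounds for several lags and for gated experts are left open as well.

\end{document}
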